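# The Power of the High-Dimensional Spatial Sign Test without Radial Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Peng and Li (2015) proved, under six conditions, that their spatial sign statistic is asymptotically normal at local alternatives. We approximate its power function without any of these conditions. For elliptical data with no atom at the center, the error at any fixed level is $O(n^{-1/24})$, uniformly in the dimension, the scatter matrix, the radial distribution and the location. The same holds for randomly scaled symmetric independent component models with bounded fourth moments. The approximating variable is a Gaussian quadratic form with a random noncentrality. Under the trace condition $\mathrm{Tr}(\Sigma^4)=o\{\mathrm{Tr}^2(\Sigma^2)\}$, we determine all limit distributions of the statistic divided by its null standard deviation. For elliptical data we then give a necessary and sufficient condition for the resulting test to be consistent. Under the same condition, the normal power formula holds for all radial distributions if and only if the effective dimension is $o(n^2)$. Beyond this range, quadratic functionals of a Poisson process appear in the limits of both the statistic and its variance estimator.

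**Keywords:** Detection boundary; Elliptical distribution; High-dimensional data; Poisson process; Spatial sign.

## 1 Introduction

Suppose that $X_i=\mu+\varepsilon_i$, $i=1,\dots,n$, are independent and identically distributed (iid) vectors in $\mathbb R^p$ with symmetric errors. We study the power of the spatial sign test of
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0, \tag{1}$$
with no restriction on the relation between $p$ and $n$.

The mean-based tests of Bai and Saranadasa (1996) and Chen and Qin (2010) can lose much power under heavy tails. Wang, Peng and Li (2015, WPL below) therefore replaced each observation by its direction. For elliptical data they proved asymptotic normality under $H_0$ from two spectral conditions, (C1) and (C2). Their Theorem 2.3 extends this to local alternatives under four more conditions, (C3)–(C6). These conditions exclude dominant eigenvalues, limit the size of $\mu$, and require an inverse moment of $\|\varepsilon_i\|$ of order greater than two. The last requirement fails even for the multivariate Laplace distribution.

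The null distribution is now well understood. Paindaveine and Verdebout (2016) treated spherical directions, and Zhou et al. (2019) proposed a chi-square calibration. Zhao and Feng (2026) obtained a weighted chi-square approximation for arbitrary scatter matrices under a kurtosis condition on the signs. Power calculations for sign procedures, however, commonly expand the sign around $\mu=0$ and assume inverse moments of the radius; see Feng and Sun (2016) and Zhao, Zhang and Feng (2026).

Two earlier results under alternatives are closest to ours. Chakraborty and Chaudhuri (2017) considered randomly scaled mixing sequences. They obtained a normal mixture, indexed by the radii, at local alternatives with $n$ fixed and $p\to\infty$. Under an inverse moment condition they obtained a normal limit by letting $n\to\infty$ afterwards. We borrow their idea of conditioning on the radii. Huang et al. (2023) approximated general second-order $U$-statistics by Gaussian quadratic forms with deterministic coefficients, with an error that depends on moment ratios of the kernel. We show that no approximation of that form is valid for all elliptical distributions.

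Our main result, Theorem 2.2, approximates the power function uniformly over all alternatives and uses none of (C1)–(C6). With (C1) restored, it yields an explicit power formula and the detection boundary for elliptical data (Theorem 2.3), and a complete list of limit distributions (Theorem 2.4). Non-normal limits arise because, in very high dimension, a few observations close to the center can decide the outcome of the test.

Section 2.1 introduces the statistic and Section 2.2 gives the uniform approximation. Section 2.3 analyzes the power, and Section 2.4 treats the estimated variance. Section 3 contains examples and Section 4 concludes. All proofs are in the Appendix.

## 2 The spatial sign test under arbitrary alternatives

We work with the model
$$X_i=\mu+R_iY_i,\qquad Y_i=\Gamma\xi_i, \tag{2}$$
where the pairs $(R_i,\xi_i)$ are iid and $R_i>0$ is independent of $\xi_i$. The law of $R_i$ is otherwise arbitrary. We absorb a constant into $R_i$ so that $\Sigma=\Gamma\Gamma^T$ has trace one. Our standing assumption is the following.

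**(M)** $\xi_1$ and $-\xi_1$ have the same law, $E(\xi_1\xi_1^T)=I$, and $\mathrm{Var}(\xi_1^TH\xi_1)\le\kappa\,\mathrm{Tr}(H^2)$ for every symmetric matrix $H$.

We speak of the *elliptical case* if $\xi_1$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$ or is standard normal. Then (M) holds with $\kappa=2$, so every elliptical distribution with no atom at its center is covered. Condition (M) also holds, with $\kappa=\max(2,c-1)$, if $\xi_1$ has independent symmetric standardized components with fourth moments at most $c$.

The constant $C$, and the constants implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$ unless stated otherwise. We take $n\ge3$. In limit statements $n\to\infty$, $\kappa$ is fixed, and everything else in (2) may depend on $n$.

### 2.1 The test statistic

Let $\mathrm{sgn}(x)=x/\|x\|$, with $\mathrm{sgn}(0)=0$. Put $Z_i=\mathrm{sgn}(X_i)$, $Z_i^0=\mathrm{sgn}(Y_i)$ and $B=E(Z_1^0Z_1^{0T})$. The statistic of WPL and its null variance are
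$$T_n=\sum_{i<j}Z_i^TZ_j,\qquad \sigma_n^2=\binom n2\mathrm{Tr}(B^2).$$
Write $\psi=\mathrm{Tr}(\Sigma^2)$ and $\lambda=\lambda_{\max}(\Sigma)$, so that $\psi\le\lambda\le\sqrt\psi\le1$. We call $1/\psi$ the *effective dimension*. It equals $p$ for spherical data.

**Lemma 2.1.** Under (M), $\lambda_{\max}(B)\asymp\lambda$, $\mathrm{Tr}(B^2)\asymp\psi$ and $|\mathrm{Tr}(B^2)/\psi-1|\le C\psi^{1/4}$.

Thus $\sigma_n\asymp n\sqrt\psi$, and $\sigma_n\to\infty$ exactly when the effective dimension is $o(n^2)$.

### 2.2 A uniform approximation

Let $v=\mu/\|\mu\|$, taking any unit vector if $\mu=0$. Define
$$\theta=E(Z_1),\qquad \theta_i=E(Z_i\mid R_i),\qquad m=E(T_n)=\binom n2\|\theta\|^2,$$
$$a_i=\frac{\|\mu\|}{(\|\mu\|^2+R_i^2)^{1/2}},\qquad A=\sum_ia_i,\qquad M=\sum_{i<j}a_ia_j.$$
For a covariance matrix $\Lambda$, a vector $u$ and a number $c$, set
$$Q(\Lambda,u,c)=\frac n2\{\|G\|^2-\mathrm{Tr}(\Lambda)\}+\sqrt n\,u^TG+c,$$
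where $G\sim N(0,\Lambda)$ is independent of the radii. We use one general approximation and two simpler versions of it:
$$W=Q\Big(B,\sum_i\theta_i,\sum_{i<j}\theta_i^T\theta_j\Big),\qquad W_1=Q(B,n\theta,m),\qquad W_2=Q(\Sigma,Av,M).$$
With $x_+=\max(x,0)$, the error is measured by
$$\Delta(V)=\sup_{x\in\mathbb R}\frac{|P(T_n\le x\sigma_n)-P(V\le x\sigma_n)|}{1+x_+}.$$

**Theorem 2.2.** Assume (M). The following bounds hold for all $n$, $p$, $\Gamma$, $\mu$ and all radial distributions.

(a) $\Delta(W)\le Cn^{-1/24}$.

(b) $\Delta(W_1)\le C\sigma_n^{-1/12}$.

(c) $\Delta(W_2)\le C(\psi^{1/2}+n^{-1/2}+n\psi^{3/2})^{1/6}$. In the elliptical case the term $n\psi^{3/2}$ can be omitted. Both versions also hold conditionally on the radii.

Let $q_\alpha$ be the upper $\alpha$ quantile of $Q(B,0,0)/\sigma_n$. Chebyshev's inequality gives $q_\alpha\le(2/\alpha)^{1/2}$, so
$$\sup_{\mu\in\mathbb R^p}|P(T_n>q_\alpha\sigma_n)-P(W>q_\alpha\sigma_n)|\le C\alpha^{-1/2}n^{-1/24}.$$
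This approximates the whole power function, for fixed or growing $p$ and for arbitrarily strong correlation.

### 2.3 Power analysis

To use normal critical values, we now impose the first condition of WPL:
$$\mathrm{Tr}(\Sigma^4)=o\{\mathrm{Tr}^2(\Sigma^2)\}. \tag{C1}$$
It is equivalent to $\lambda=o(\sqrt\psi)$, and it implies $\psi\to0$. Define
$$w_i=\frac{a_i}{\sqrt{\sigma_n}},\qquad S_{nk}=\sum_iw_i^k,\qquad L_n=\sum_{i<j}w_iw_j,\qquad \rho_n=\frac{n\,v^T\Sigma v}{\sigma_n}.$$
Under (C1), $\rho_n\to0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile.

**Theorem 2.3.** Assume (M) and (C1), and suppose that we are in the elliptical case or that $n\psi^{3/2}\to0$. Fix $0<\alpha<1/2$. For every sequence of locations and radial distributions,
$$\beta_n:=P(T_n>z_\alpha\sigma_n)=E\,\Phi\left(\frac{L_n-z_\alpha}{(1+\rho_nS_{n1}^2)^{1/2}}\right)+o(1). \tag{3}$$
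Moreover, let $\gamma_n=nE\min(w_1,1)$. Then $\beta_n\to\alpha$ if and only if $\gamma_n\to0$, and $\beta_n\to1$ if and only if $\gamma_n\to\infty$.

We next identify the limit distributions. Let $d\ge0$, and let $\Pi$ be a measure on $(0,\infty)$ with $\int\min(y,1)\,\Pi(dy)<\infty$. Let $\{J_k\}$ be the points of a Poisson process with intensity $\Pi$, and put
$$S_1=d+\sum_kJ_k,\qquad S_2=\sum_kJ_k^2,\qquad S_4=\sum_kJ_k^4.$$
Let $N\sim N(0,1)$ be independent of these points. The appropriate notion of a local alternative is the weak convergence of finite measures on $[0,\infty)$,
$$\nu_n(dy):=n\min(y,1)P(w_1\in dy)\ \longrightarrow\ \nu(dy):=d\,\delta_0(dy)+\min(y,1)\Pi(dy). \tag{4}$$

**Theorem 2.4.** Assume (M), (C1) and $\sigma_n\to\sigma_\infty\in[0,\infty]$.

(a) If $\sigma_\infty=\infty$, then for every fixed $x$ and every sequence of locations and radial distributions,
$$P(T_n>x\sigma_n)=\Phi(-x+m/\sigma_n)+o(1). \tag{5}$$

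(b) If $\sigma_\infty<\infty$ and (4) holds, then
$$T_n/\sigma_n\to N+(S_1^2-S_2)/2\quad\text{in distribution}. \tag{6}$$
This limit is normal if and only if $\Pi=0$. Conversely, if $\sigma_\infty<\infty$ and $T_n/\sigma_n$ is tight, then every subsequence has a further subsequence satisfying (4).

(c) Let $\sigma_\infty<\infty$, and fix the sequences of $\Gamma$, of the law of $\xi_1$, and of $\mu\ne0$. As the radial distributions vary, the pairs $(d,\Pi)$ arising in (4) are exactly those for which $\Pi$ has no mass above $\sigma_\infty^{-1/2}$. For each $x$, some sequence of radial distributions violates (5).

**Remark 1.** Taking $\mu=0$ gives Theorems 2.2 and 2.4 of WPL without (C2), and with four moments in place of sub-exponential components. With our normalization, their condition (C5) reads
$$\|\mu\|^2E\|\varepsilon_1\|^{-2}=o[\min\{\psi/(n\lambda),(\psi/n)^{1/2}\}].$$
We check in the Appendix that (M), (C1) and (C5) give $(T_n-m)/\sigma_n\to N(0,1)$, even if $m/\sigma_n\to\infty$. This is their Theorem 2.3 with exact centering.

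**Remark 2.** The random coefficients in $W$ cannot be avoided. For $d=0$ and $\Pi=\ell\delta_y$, the limit (6) is $N+y^2\binom K2$ with $K\sim\mathrm{Poisson}(\ell)$. It has no finite exponential moment. A tight sequence of Gaussian polynomials of degree at most two is bounded in $L^2$, by (A.2) below, so each of its limits has a finite exponential moment. Hence no such polynomial with deterministic coefficients can replace $W$ in Theorem 2.2(a).

### 2.4 Extension to the estimated variance

In practice WPL replace $\sigma_n^2$ by the cross-validation estimator
$$\hat\sigma_n^2=\frac12\sum_{j\ne k}Z_j^T(Z_k-\bar Z_{(j,k)})\,Z_k^T(Z_j-\bar Z_{(j,k)}),$$
where $\bar Z_{(j,k)}$ is the mean of the signs other than $Z_j$ and $Z_k$. Let $\hat\sigma_n$ be the square root of its positive part.

**Theorem 2.5.** Assume (M) and (C1).

(a) If $\sigma_n\to\infty$, then $P(T_n>x\hat\sigma_n)=\Phi(-x+m/\sigma_n)+o(1)$ for every fixed $x$ and every sequence of locations and radial distributions.

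(b) If $\sigma_n\to\sigma_\infty<\infty$ and (4) holds, then $\hat\sigma_n^2/\sigma_n^2\to1+(S_2^2-S_4)/2$ in distribution, jointly with (6). Hence
$$\frac{T_n}{\hat\sigma_n}\to\frac{N+(S_1^2-S_2)/2}{\{1+(S_2^2-S_4)/2\}^{1/2}}\quad\text{in distribution}.$$

## 3 Examples

All three examples are in the elliptical case and assume (C1).

**Example 1.** Let $R_1$ have a fixed law with $c_0=E(R_1^{-1})<\infty$, and put $h_n=n\|\mu\|/\sqrt{\sigma_n}$. If $h_n\to h<\infty$, then $\|\mu\|\to0$. The law of large numbers gives $S_{n1}\to hc_0$ and $\max_iw_i\to0$ in probability, so $L_n\to h^2c_0^2/2$. If $h_n\to\infty$, then $\gamma_n\to\infty$, because $\gamma_n$ increases with $\|\mu\|$ and has limit $hc_0$ in the previous case. Thus (3) gives, for every sequence of alternatives,
$$\beta_n=\Phi\Big(-z_\alpha+\frac{nc_0^2\|\mu\|^2}{\sqrt{2\,\mathrm{Tr}(\Sigma^2)}}\Big)+o(1).$$
For the multivariate Laplace distribution, $\xi_1$ is normal and $R_1^2$ is standard exponential. Here $E\|\varepsilon_1\|^{-2}=\infty$, so (C5) fails for every $\mu\ne0$. The display still applies, with $c_0^2=\pi$. The noncentrality is $\pi$ times that in the power formula of Chen and Qin (2010).

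**Example 2.** Let $R_1$ have a fixed law with $P(R_1\le r)\sim cr^k$ as $r\downarrow0$, where $0<k<1$. Constants in this example may depend on that law. We have $E\min(1,r/R_1)\asymp\min(1,r^k)$ and $a_1\asymp\min(1,\|\mu\|/R_1)$. Theorem 2.3 therefore places the detection boundary at
$$\|\mu\|\asymp\min(\sqrt{\sigma_n},1)\{\max(\sqrt{\sigma_n},1)/n\}^{1/k}.$$
For $\Sigma=I/p$ this is $(n^2p)^{-1/(4k)}$ when $p\le n^2$, and $n^{1/2-1/k}p^{-1/4}$ when $p\ge n^2$. Both are of smaller order than the boundary $n^{-1/2}p^{-1/4}$ of Example 1.

Suppose that $\sigma_n\to0$ and $\|\mu\|=h\sqrt{\sigma_n}\,n^{-1/k}$. Then $nP(w_1>y)$ tends to $c(h/y)^k$ and is bounded by a multiple of $y^{-k}$. So (4) holds with $d=0$, and $S_1$ in (6) is positive $k$-stable.

**Example 3.** The denominator in (3) is needed although $\rho_n\to0$. Take $p=n^8$, and let $\Sigma$ have one eigenvalue $n^{-6}$ and all others equal. Then $\sigma_n\asymp n^{-3}$. Choose the radial law so that $a_1=1/2$ with probability $\ell/n$ and $a_1=\sigma_n/n^2$ otherwise. With limiting probability $\ell e^{-\ell}$, exactly one $a_i$ equals $1/2$, and on this event $L_n\to0$. The integrand in (3) then tends to $1/2$ if $v$ is the leading eigenvector, and to $\alpha$ if $v$ is orthogonal to it.

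## 4 Conclusion and discussions

Under (M), the power of the spatial sign test can be approximated without inverse moments, eigenvalue conditions or locality of the alternative. Under (C1), the normal power formula is valid for all radial laws precisely when the effective dimension is $o(n^2)$.

We do not claim that the exponents in Theorem 2.2 are optimal. The consistency criterion in Theorem 2.3 concerns the test standardized by $\sigma_n$. It carries over to the estimated variance when $\sigma_n\to\infty$, but for bounded $\sigma_n$ Theorem 2.5 covers only the alternatives (4). Without (C1) the critical value $q_\alpha\sigma_n$ must be estimated, a problem studied by Zhao and Feng (2026) and not treated here.

## Appendix: Technical proofs

We write $\sigma=\sigma_n$ and $\tau=\mathrm{Tr}(B^2)$. Note that $\tau\le1$ and $\sigma\le n$. The Frobenius norm is $\|\cdot\|_F$, the $L^r$ norm of a random variable is $\|\cdot\|_r$, and $\preceq$ is the positive semidefinite order.

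Two facts are used repeatedly. First, independent vectors $V,V'$ with second moment matrices $K,K'$ satisfy
$$E(V^TV')^2=\mathrm{Tr}(KK')\le\|K\|_F\|K'\|_F.$$
Second, inner products of centered functions of observations $i$ and $j$ are uncorrelated for distinct pairs $\{i,j\}$. Also, (M) gives, for every vector $u$,
$$\mathrm{Var}(\|Y_1\|^2)\le\kappa\psi,\qquad E(u^TY_1)^4\le(1+\kappa)(u^T\Sigma u)^2. \tag{A.1}$$

### Appendix 1: Some useful lemmas

The first lemma uses the monotonicity of the sign function in place of an inverse moment.

**Lemma A.1.** Let $D_i=Z_i-Z_i^0$. Then $E(D_i\mid R_i)=\theta_i$ and $E\|D_i\|^2\le2\|\theta\|$.

*Proof.* The first claim holds because $Z_i^0$ is symmetric and independent of $R_i$. For all $x$ and $y$,
$$\{\mathrm{sgn}(x)-\mathrm{sgn}(y)\}^T(x-y)=(\|x\|+\|y\|)\{1-\mathrm{sgn}(x)^T\mathrm{sgn}(y)\}\ge\tfrac12\|x-y\|\,\|\mathrm{sgn}(x)-\mathrm{sgn}(y)\|^2.$$
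With $x=X_i$ and $y=R_iY_i$ this gives $\|D_i\|^2\le2v^TD_i$. Take expectations. □

**Lemma A.2.** Let $0\le a<1$, $b=(1-a^2)^{1/2}$, $Y=Y_1$ and $F=\mathrm{sgn}(av+bY)-av-Y$. Then
$$\|E(FF^T)\|_F\lesssim a^2\sqrt\psi+\psi,\qquad \|EF\|\lesssim a\sqrt\psi+\psi.$$
If $a=0$, then $E\|F\|^2\le\kappa\psi$. In the elliptical case with $\psi\le1/16$, we have $\|EF\|\lesssim a\sqrt\psi$.

*Proof.* Put $x=av+bY$, $r=\|x\|$, $e=\mathrm{sgn}(x)-x$ and
$$\eta=r^2-1=2ab\,v^TY+b^2(\|Y\|^2-1).$$
By symmetry and (A.1), $E\eta^2\le4a^2\lambda+\kappa\psi$ and $E(x\eta)=2ab^2\Sigma v$. We have $\|e\|\le|1-r|\le|\eta|$, and $F=e+(b-1)Y$ with $1-b\le a^2$. This proves the claims about second moments. Next,
$$e+x\eta/2=\mathrm{sgn}(x)(r-1)^2(r+2)/2$$
has norm at most $\eta^2$. Hence $\|EF\|=\|Ee\|\le5a\lambda+\kappa\psi$.

For the last claim we may assume $a<\sqrt\psi\le1/4$. Let $G\sim N(0,\Sigma)$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. By concavity of the logarithm and $\lambda\le1/4$,
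$$E\|G\|^{-2}=\int_0^\infty\prod_j(1+2t\lambda_j)^{-1/2}dt\le\int_0^\infty(1+2t\lambda)^{-1/(2\lambda)}dt=\frac1{1-2\lambda}\le2.$$
In the elliptical case $G$ has the law of $\zeta Y$, where $\zeta>0$ is independent of $Y$ and $E\zeta^2=1$. Since $E\zeta^{-2}\ge1$, we get $E\|Y\|^{-2}\le2$. By Cauchy–Schwarz and (A.1), $E\big|\|Y\|^{-1}-1\big|\lesssim\sqrt\psi$.

Let $J(y)=\{I-\mathrm{sgn}(y)\mathrm{sgn}(y)^T\}/\|y\|$. For $y\neq0$,
$$\|\mathrm{sgn}(y+u)-\mathrm{sgn}(y)-J(y)u\|\lesssim\|u\|^2/\|y\|^2.$$
This follows from Taylor's theorem if $\|u\|\le\|y\|/2$, and from the triangle inequality otherwise. Taking $u=(a/b)v$ gives
$$E\,\mathrm{sgn}(x)=(a/b)E\{J(Y)\}v+O(a^2).$$
The case $a=0$ gives $\lambda_{\max}(B)\le2\lambda+2\kappa\psi$. So $EJ(Y)-I$ has operator norm at most $\lambda_{\max}(B)+E\big|\|Y\|^{-1}-1\big|\lesssim\sqrt\psi$. The claim follows because $a/b=a+O(a^3)$ and $a^2\le a\sqrt\psi$. □

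**Proof of Lemma 2.1.** Cauchy–Schwarz, Hölder's inequality and (A.1) give
$$u^TBu\ge\frac{(E|u^TY_1|)^2}{E\|Y_1\|^2}\ge\frac{u^T\Sigma u}{1+\kappa}.$$
Let $e_i=Z_i^0-Y_i$ and $K_0=E(e_1e_1^T)$. By Lemma A.2, $\mathrm{Tr}(K_0)\le\kappa\psi$. Since $B\preceq2\Sigma+2K_0$, the first two claims follow. Finally,
$$\|E(Y_1e_1^T)\|_F^2=E\{(Y_1^TY_2)(e_1^Te_2)\}\le\|\Sigma\|_F\|K_0\|_F\lesssim\psi^{3/2}.$$
Thus $\|B-\Sigma\|_F\lesssim\psi^{3/4}$, which gives the third claim. □

The next lemma combines Lindeberg replacement with Gaussian anti-concentration, as in Mossel, O'Donnell and Oleszkiewicz (2010) and Huang et al. (2023). We use the inequality of Carbery and Wright (2001): every nonzero polynomial $f$ of degree at most two in a standard normal vector satisfies, with an absolute constant,
$$P(|f|\le\delta\|f\|_2)\le C\sqrt\delta,\qquad\delta>0. \tag{A.2}$$

**Lemma A.3.** Fix a vector $u$ and a number $c\ge0$. Consider either of the following settings:

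(i) $V_i=Z_i^0$, $\Lambda=B$, $\sigma\ge1$, $\|u\|^2\le4c$ and $\epsilon=\sigma^{-1/4}$;

(ii) $V_i=Y_i$, $\Lambda=\Sigma$ and $n^{-1/4}\le\epsilon\le1$.

Let $Q=Q(\Lambda,u,c)$, and put
$$s^2=\mathrm{Var}(Q)=\frac{n^2}2\mathrm{Tr}(\Lambda^2)+nu^T\Lambda u,\qquad T^*=c+u^T\sum_iV_i+\sum_{i<j}V_i^TV_j.$$
If a random variable $U$ satisfies $\|U-T^*\|_2\lesssim\epsilon(s+c)$ or $\|U-Q\|_2\lesssim\epsilon(s+c)$, then for all $x$,
$$|P(U\le x\sigma)-P(Q\le x\sigma)|\lesssim(1+x_+)\epsilon^{1/3}.$$

*Proof.* In both settings $s\gtrsim\sigma$ and $\epsilon\ge n^{-1/4}$. Write $d_K$ for the Kolmogorov distance. By (A.2), $P(|Q-y|\le\delta s)\lesssim\sqrt\delta$ for all $y$. Combining this with Chebyshev's inequality and optimizing over $\delta$ gives, for any random variables $U'$ and $U''$,
$$d_K(U',Q)\lesssim d_K(U'',Q)+(\|U'-U''\|_2/s)^{2/5}. \tag{A.3}$$

Replace the $V_i$ in $T^*$, one at a time, by independent $G_i\sim N(0,\Lambda)$, and call the result $T^G$. At step $i$ the term that changes is $V^T(u+\sum_{j\ne i}V_j')$. Here $V$ is $V_i$ or $G_i$, and each $V_j'$ is $V_j$ or $G_j$. By symmetry, the first three conditional moments of this term are the same for both choices of $V$. Let $\eta s^4$ be the sum of its fourth moments over all steps and both choices. Taylor's theorem gives, for smooth $f$,
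$$|Ef(T^*)-Ef(T^G)|\le\eta s^4\sup|f^{(4)}|.$$

In setting (i), using $\|Z_i^0\|\le1$ or Gaussian moments as appropriate,
$$E(u^TV)^4\le3\|u\|^2u^TBu,\qquad E(V^TBV)^2\le3\tau^{3/2},\qquad E(V^TV_j')^4\le9\tau.$$
Expanding the fourth moment conditionally on $V$ gives
$$\eta s^4\lesssim n\|u\|^2u^TBu+n^3\tau^{3/2}+n^2\tau\lesssim cs^2+\sigma^3.$$

In setting (ii), put $L=u+\sum_{j\ne i}V_j'$. By (A.1) and independence, every linear form in $L$ has $L^4$ norm at most $C$ times its $L^2$ norm. Minkowski's inequality in an eigenbasis of $\Sigma$ then gives
$$E(V^TL)^4\lesssim E(L^T\Sigma L)^2\lesssim\{E(L^T\Sigma L)\}^2\lesssim s^4/n^2.$$

In both settings, therefore, $\eta\lesssim\epsilon^4(1+c/s)$.

Construct $Q$ from $G=n^{-1/2}\sum_iG_i$. Then $Q-T^G=\frac12\sum_i\{\|G_i\|^2-\mathrm{Tr}(\Lambda)\}$ has $L^2$ norm at most $s/\sqrt n$. Smoothing an indicator over an interval of length $\delta s$, with $\delta=\eta^{2/9}$, and using (A.3), we obtain
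$$d_K(T^*,Q)\lesssim\eta\delta^{-4}+\sqrt\delta+n^{-1/5}\lesssim\eta^{1/9}+n^{-1/5}.$$
Another application of (A.3) yields
$$d_K(U,Q)\lesssim\{\epsilon^4(1+c/s)\}^{1/9}+\{\epsilon(1+c/s)\}^{2/5}.$$
This proves the lemma if $c\le\max(\epsilon^{-1/6}s,2x\sigma)$, since then $1+c/s\lesssim(1+x_+)\epsilon^{-1/6}$.

Otherwise $x\sigma<c/2$ and $s/c<\epsilon^{1/6}$. Both $E(U-c)^2$ and $E(Q-c)^2$ are $O(s^2+\epsilon^2c^2)$. By Chebyshev's inequality, both probabilities in the lemma are then $O(\epsilon^{1/3})$. □

**Lemma A.4.** If $\lambda_{\max}(\Lambda)/\|\Lambda\|_F\to0$, then, with $s^2=\mathrm{Var}\{Q(\Lambda,u,c)\}$,
$$\sup_{u,c,y}|P\{Q(\Lambda,u,c)\le c+ys\}-\Phi(y)|\to0.$$

*Proof.* Write $(Q-c)/s=\sum_j\{f_j(g_j^2-1)+h_jg_j\}$ with iid standard normal $g_j$. Here $\sum_j(2f_j^2+h_j^2)=1$ and $0\le f_j\le\lambda_{\max}(\Lambda)/\|\Lambda\|_F$. The logarithm of the characteristic function of the $j$th term is
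$$-\mathrm itf_j-\frac12\log(1-2\mathrm itf_j)-\frac{t^2h_j^2}{2(1-2\mathrm itf_j)}=-\frac{t^2}2(2f_j^2+h_j^2)\{1+O(|t|f_j)\}.$$
The sum tends to $-t^2/2$ along any sequence of $u$ and $c$. □

### Appendix 2: Proofs of the main theorems

**Proof of Theorem 2.2.**

*Part (b).* We may assume $\sigma\ge1$. Put $t=\|\theta\|$ and $\bar D_i=D_i-\theta$. Use setting (i) of Lemma A.3 with $u=n\theta$ and $c=m$, noting that $n^2t^2\le4m$. We have
$$T_n-T^*=(n-1)\theta^T\sum_i\bar D_i-\theta^T\sum_iZ_i^0+\sum_{i<j}(\bar D_i^TZ_j^0+Z_i^{0T}\bar D_j+\bar D_i^T\bar D_j).$$
By Lemma A.1, $\mathrm{Cov}(D_1)$ has trace at most $2t$. Hence
$$E(T_n-T^*)^2\lesssim n^3t^3+n^2\sqrt\tau\,t+n^2t^2\lesssim m^{3/2}+\sigma\sqrt m+m\lesssim\sigma^{-1/2}(\sigma+m)^2. \tag{A.4}$$
Lemma A.3 proves (b).

For later use, put $\bar\theta_i=\theta_i-\theta$ and construct $W$ and $W_1$ from the same $G$. Then
$$W-W_1=\{\sqrt n\,G+(n-1)\theta\}^T\sum_i\bar\theta_i+\sum_{i<j}\bar\theta_i^T\bar\theta_j.$$
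Since $E\|\bar\theta_i\|^2\le E\|D_i\|^2\le2t$, this difference also satisfies the bound (A.4). Lemma A.3 and the triangle inequality give
$$\Delta(W)\lesssim\sigma^{-1/12}. \tag{A.5}$$

*Part (c).* We condition on the radii throughout this part. Let $\omega=0$ in the elliptical case and $\omega=\psi$ otherwise, and put
$$\epsilon^2=\sqrt\psi+n^{-1/2}+n^2\omega^2/\sigma.$$
Since $n^2\psi^2/\sigma\asymp n\psi^{3/2}$, we must prove a bound of order $\epsilon^{1/3}$. We may assume $\epsilon\le1/2$, so that $\psi\le1/16$.

Write $Z_i=a_iv+Y_i+F_i$, and put
$$\delta_i=EF_i=\theta_i-a_iv,\qquad \bar F_i=F_i-\delta_i,\qquad k_i=\|E(F_iF_i^T)\|_F.$$
Since $Z_i=\mathrm{sgn}\{a_iv+(1-a_i^2)^{1/2}Y_i\}$, Lemma A.2 gives
$$\|\delta_i\|\lesssim a_i\sqrt\psi+\omega,\qquad k_i\lesssim a_i^2\sqrt\psi+\psi\lesssim\sqrt\psi. \tag{A.6}$$
Let $A_i=A-a_i$ and $\delta_*=\sum_i\|\delta_i\|$. Then $\sum_ia_iA_i=2M$. Also $A^2\le A+2M$, so $A^2\le1+4M$. We have $n\omega\le\epsilon\sqrt\sigma$ and $n\omega\lesssim\sqrt\psi\,\sigma$. Consequently,
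$$n\psi(1+A^2)\lesssim\sigma^2/n+\sqrt\psi\,\sigma M\lesssim\epsilon^2(\sigma+M)^2, \tag{A.7}$$
$$\sigma\delta_*^2\lesssim n\psi A^2+\sigma n^2\omega^2\lesssim\epsilon^2(\sigma+M)^2. \tag{A.8}$$

Use setting (ii) of Lemma A.3 with $u=Av$ and $c=M$. Expanding $Z_i=\theta_i+Y_i+\bar F_i$ gives $T_n-T^*=I_1+I_2+I_3-I_4$, where
$$I_1=\sum_{i<j}\theta_i^T\theta_j-M,\qquad I_2=\sum_i\Big\{\Big(\sum_{j\ne i}\delta_j\Big)^T(Y_i+\bar F_i)+A_iv^T\bar F_i\Big\},$$
$$I_3=\sum_{i<j}(\bar F_i^TY_j+Y_i^T\bar F_j+\bar F_i^T\bar F_j),\qquad I_4=\sum_ia_iv^TY_i.$$
By (A.6),
$$|I_1|\le\sum_iA_i\|\delta_i\|+\sum_{i<j}\|\delta_i\|\|\delta_j\|\lesssim\sqrt\psi M+n\omega(1+\sqrt M)+n^2\omega^2\lesssim\epsilon(\sigma+M).$$
By (A.6)–(A.8) and $\sum_ia_i^2A_i^2\le4M^2$,
$$EI_2^2\lesssim n\sqrt\psi\,\delta_*^2+\sum_iA_i^2k_i\lesssim\sigma\delta_*^2+\sqrt\psi M^2+n\psi A^2\lesssim\epsilon^2(\sigma+M)^2,$$
$$EI_3^2\lesssim n\sqrt\psi\sum_ik_i\lesssim n\psi A+\sqrt\psi\,\sigma^2\lesssim\epsilon^2(\sigma+M)^2.$$
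Finally, $EI_4^2\le A^2v^T\Sigma v\le s^2/n$. Thus $\|T_n-T^*\|_2\lesssim\epsilon(s+M)$. Lemma A.3 gives the conditional bound, and integrating over the radii completes (c).

*Part (a).* If $\psi\ge1/n$, then $\sigma\gtrsim\sqrt n$ and (A.5) suffices. Suppose that $\psi<1/n$, so that $\epsilon^2\lesssim n^{-1/2}$ in part (c). We may again assume $\epsilon\le1/2$ and condition on the radii.

Let $(G,G')$ be centered Gaussian with the covariance of $(Y_1,Z_1^0-Y_1)$. Construct $W_2$ from $G$ and $W$ from $G+G'$. With $U=(2G+G')^TG'$,
$$W-W_2=\frac n2(U-EU)+\sqrt n\Big(\sum_i\delta_i\Big)^T(G+G')+\sqrt n\,Av^TG'+I_1.$$
Centered jointly Gaussian vectors $V,V'$ satisfy $\mathrm{Var}(V^TV')\le2\,\mathrm{Tr}\{\mathrm{Cov}(V)\mathrm{Cov}(V')\}$, by Isserlis' formula and Cauchy–Schwarz. Since $E\|G'\|^2\le\kappa\psi$, the first three terms have variances of order at most $\sqrt\psi\,\sigma^2$, $\sigma\delta_*^2$ and $n\psi A^2$. Hence $\|W-W_2\|_2\lesssim\epsilon(\sigma+M)$. Lemma A.3 and part (c) give $\Delta(W)\lesssim\epsilon^{1/3}\lesssim n^{-1/12}$. □

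**Proof of Theorem 2.3.** By Lemma 2.1, $n^2\psi/(2\sigma^2)\to1$. The conditional variance of $W_2/\sigma$ is therefore $1+o(1)+\rho_nS_{n1}^2$. Theorem 2.2(c) and Lemma A.4 give, for every fixed $K$ and uniformly in the radii,
$$\sup_{x\le K}\left|P(T_n\le x\sigma\mid R_1,\dots,R_n)-\Phi\left(\frac{x-L_n}{(1+\rho_nS_{n1}^2)^{1/2}}\right)\right|\to0. \tag{A.9}$$
This proves (3).

Let $w_i'=\min(w_i,1)$. The sum $\sum_iw_i'$ has mean $\gamma_n$ and variance at most $\gamma_n$, and $P(w_1>1)\le\gamma_n/n$. Passing to subsequences, it suffices to treat three cases.

If $\gamma_n\to0$, then $S_{n1}$ and $L_n$ tend to zero in probability, so $\beta_n\to\alpha$.

If $\gamma_n\to\infty$, then $S_{n1}-\max_iw_i\ge\sum_iw_i'-1\to\infty$ in probability. Since $2L_n\ge S_{n1}(S_{n1}-\max_iw_i)$, both $L_n$ and the argument of $\Phi$ in (3) tend to infinity in probability. Thus $\beta_n\to1$.

Suppose that $\gamma_n\to\gamma\in(0,\infty)$. For large fixed $K$,
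$$P(S_{n1}\le K)\ge(1-\gamma_n/n)^n-\gamma_n/K$$
stays away from zero. On this event $L_n\le K^2/2$, so $\limsup\beta_n<1$. Next, $L_n$ is at least the product of the sums of $w_i'$ over the two halves of the sample. These sums are independent, with means tending to $\gamma/2$ and bounded variances. The Paley–Zygmund inequality gives $\liminf P(L_n\ge c)>0$ for some $c>0$. The argument of $\Phi$ in (3) is always at least $-z_\alpha$, and on $\{L_n\ge c\}$ it is at least $\min(c-z_\alpha,0)$. Hence $\liminf\beta_n>\alpha$. □

**Proof of Theorem 2.4.**

*Part (a).* By Lemma 2.1 and (C1), the variance of $W_1$ is $s^2=\sigma^2\{1+o(1)\}+o(\sigma m)$. Theorem 2.2(b) and Lemma A.4 give
$$P(T_n>x\sigma)=\Phi\{(m-x\sigma)/s\}+o(1).$$
Along subsequences where $m/\sigma$ is bounded, $s/\sigma\to1$. Along those where $m/\sigma\to\infty$, both sides of (5) tend to one.

*Part (b).* Here $n\psi^{3/2}\asymp\sigma\psi\to0$, so (A.9) holds. For $u_1,u_2,u_4\ge0$, let
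$$f(y)=\frac{1-\exp(-u_1y-u_2y^2-u_4y^4)}{\min(y,1)},\qquad f(0)=u_1.$$
This function is bounded and continuous on $[0,\infty)$. By (4),
$$E\exp(-u_1S_{n1}-u_2S_{n2}-u_4S_{n4})=\Big(1-\frac1n\int f\,d\nu_n\Big)^n\to\exp\Big(-\int f\,d\nu\Big).$$
The limit is the Laplace transform of $(S_1,S_2,S_4)$. In particular $L_n=(S_{n1}^2-S_{n2})/2$ is tight, and $\rho_nS_{n1}^2\to0$ in probability. Taking $x=L_n+y$ in (A.9) gives
$$(T_n/\sigma-L_n,S_{n1},S_{n2},S_{n4})\to(N,S_1,S_2,S_4)\quad\text{in distribution}, \tag{A.10}$$
which proves (6).

If $\Pi=0$, the limit is normal. If $\Pi\ne0$, then $S_1^2-S_2$ is nonnegative and unbounded, so it is neither normal nor constant. By Cramér's theorem, independent summands of a normal variable are normal or constant. The limit is therefore not normal.

Conversely, (A.9) gives $P(T_n>x\sigma)\ge\frac12P(L_n\ge x)-o(1)$. So tightness of $T_n/\sigma$ implies tightness of $L_n$. The total mass $\gamma_n$ of $\nu_n$ is then bounded, because $L_n\to\infty$ in probability along any subsequence where $\gamma_n\to\infty$. Also $L_n>K^2$ whenever two of the $w_i$ exceed $K$, which forces
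$$\lim_{K\to\infty}\limsup_n\,nP(w_1>K)=0.$$
Thus $\{\nu_n\}$ is bounded and tight, and Prokhorov's theorem applies.

*Part (c).* The restriction on $\Pi$ is necessary because $w_1<\sigma_n^{-1/2}$. Since $\mu\ne0$, every law on $(0,\sigma_n^{-1/2})$ is the law of $w_1$ for some radial distribution.

Given an admissible pair $(d,\Pi)$, let $\Pi_n$ be the restriction of $\Pi$ to $[y_n,\infty)$, where $y_n\downarrow0$ so slowly that $\Pi_n$ has mass at most $\sqrt n$. Take the image of $\Pi_n/n$ under $y\mapsto\min\{y,(1-1/n)\sigma_n^{-1/2}\}$, and place the remaining probability at $(d+1/n)/n$. For large $n$ this is a law on $(0,\sigma_n^{-1/2})$, and (4) follows by dominated convergence.

Apply this construction with $d=0$ and $\Pi=\ell\delta_y$, where $0<y<\sigma_\infty^{-1/2}$. Then $nEw_1\to\ell y$. By Lemma A.2,
$$n\|\theta\|/\sqrt\sigma=\{1+O(\sqrt\psi)\}\,nEw_1+O(\sqrt{\psi\sigma})\to\ell y.$$
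Formula (5) would give the limiting acceptance probability $\Phi(x-\ell^2y^2/2)$. By (6), the true limit is at least $e^{-\ell}\Phi(x)$, which is larger when $\ell$ is large. □

**Proof of Theorem 2.5.** Let $H$ have zero diagonal and off-diagonal entries $Z_i^TZ_j$, and let $\mathbf 1$ be the vector of ones. Since
$$Z_j^T(Z_k-\bar Z_{(j,k)})=\frac{(n-1)H_{jk}-(H\mathbf 1)_j}{n-2},$$
we have
$$\hat\sigma_n^2=\frac{(n-1)^2\|H\|_F^2-(2n-1)\|H\mathbf 1\|^2+(\mathbf 1^TH\mathbf 1)^2}{2(n-2)^2}.$$
As $(\mathbf 1^TH\mathbf 1)^2\le n\|H\mathbf 1\|^2$, it follows that $\hat\sigma_n\lesssim\|H\|_F$. Suppose that a matrix $H'$ satisfies
$$\|H-H'\|_F=o_p(\sigma),\qquad\|H'\|_F=O_p(\sigma),\qquad\|H'\mathbf 1\|=O_p(\sigma). \tag{A.11}$$
Then $\|H\mathbf 1\|=o_p(\sqrt n\,\sigma)$, and so $\hat\sigma_n^2=\|H'\|_F^2/2+o_p(\sigma^2)$. Both choices of $H'$ below have zero diagonal.

*Part (a).* Take $H'_{ij}=Z_i^{0T}Z_j^0$. By Lemma A.1,
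$$E\|H-H'\|_F^2\lesssim n^2(\sqrt\tau\|\theta\|+\|\theta\|^2)\lesssim\sigma\sqrt m+m.$$
Also $E\|H'\mathbf 1\|^2=E\|H'\|_F^2=2\sigma^2$, and
$$\mathrm{Var}(\|H'\|_F^2)\lesssim n^3E(Z_1^{0T}BZ_1^0)^2+n^2E(H_{12}')^4\lesssim\sigma^3+\sigma^2=o(\sigma^4).$$
If $m/\sigma$ is bounded, (A.11) holds and $\hat\sigma_n/\sigma\to1$ in probability, so Theorem 2.4(a) gives the result. If $m/\sigma\to\infty$, then $\hat\sigma_n=O_p(\sigma+\sqrt m)=o_p(m)$. In that case $T_n/m\to1$ in probability, by (A.4) and $\mathrm{Var}(T^*)\lesssim\sigma^2+\sigma m$, so the rejection probability tends to one. A subsequence argument completes (a).

*Part (b).* Take $H'_{ij}=Y_i^TY_j+a_ia_j$. By (A.10), $A^2=O_p(\sigma)$. By (A.6), $k:=\sum_ik_i\lesssim\sqrt\psi(A^2+\sigma)=o_p(\sigma)$. Expanding $Z_i=Y_i+a_iv+F_i$ and using $n\lambda=o(\sigma)$ gives
$$E(\|H-H'\|_F^2\mid R_1,\dots,R_n)\lesssim n\lambda A^2+k(\sigma+A^2+k)=o_p(\sigma^2).$$
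The $Y$ part of $H'\mathbf 1$ has mean squared norm $n(n-1)\psi$, and the other part has norm at most $2M\le A^2$. Hence $\|H'\mathbf 1\|=O_p(\sigma)$. Finally,
$$\frac12\|H'\|_F^2=\sum_{i<j}(Y_i^TY_j)^2+2\sum_{i<j}a_ia_jY_i^TY_j+\sum_{i<j}a_i^2a_j^2.$$
By (A.1) and Minkowski's inequality, $E(Y_1^TY_2)^4\lesssim\psi^2$. The first sum thus has mean $\sigma^2\{1+o(1)\}$ and variance $O(\sigma^4/n)$. The second term is conditionally centered, with conditional variance at most $4\psi A^4=o_p(\sigma^4)$, because $\psi\asymp\sigma^2/n^2$. Therefore (A.11) holds, and
$$\hat\sigma_n^2/\sigma^2=1+(S_{n2}^2-S_{n4})/2+o_p(1).$$
Now apply (A.10). □

**Proof of the claim in Remark 1.** Put $h=\|\mu\|^2E\|\varepsilon_1\|^{-2}$ and $T_n^0=\sum_{i<j}Z_i^{0T}Z_j^0$. Since $\|D_1\|\le2\|\mu\|/\|\varepsilon_1\|$, we have $\|\theta\|^2\le E\|D_1\|^2\le4h$. The decomposition preceding (A.4), Lemma 2.1 and (C5) give
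$$E(T_n-m-T_n^0)^2\lesssim n^3h(\lambda+h)=o(\sigma^2).$$
Theorem 2.2(a) at $\mu=0$ and Lemma A.4 give $T_n^0/\sigma\to N(0,1)$. □
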